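# A SQUARE ROOT LAW FOR COMPOSITE HYPOTHESIS TESTING BY FINITE MEMORY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

Let $M$ probability laws on $q$ letters, any two differing by at least $\eta$ on some letter, be grouped into $K$ composite hypotheses. When $q/\eta=M^{o(1)}$, it is proved that a randomized finite automaton with $(K+\sqrt M)M^{o(1)}$ states can test the hypotheses with any fixed small error, and that almost every grouping requires this many. Thus little more than one state per hypothesis is enough even when each of the $K$ hypotheses consists of $K$ unrelated laws. In the same regime, for almost every grouping into two hypotheses, the least expected sample size attainable with $M^\alpha$ states, $1/2<\alpha\le1$, is $M^{1-\alpha+o(1)}$. Finally, on a compact cube in a regular $d$-parameter exponential family, the hardest test between two parameter sets at distance $\eta$ takes $\eta^{-\max(2,d/2)}$ states up to logarithmic factors, when the expected sample size is limited to a sufficiently high power of $1/\eta$.

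*Key words and phrases.* Composite hypotheses, finite automata, memory–sample tradeoff, progression-free sets.

**1. Introduction and preliminaries.** This paper continues the study, begun by Hellman and Cover [10], Sagalowicz [15] and Yakowitz [19], of hypothesis testing by finite automata (FA's). An FA consists of a finite state set, an initial state, a partition $S_1,\dots,S_K$ of the states, and probabilities $\kappa(s'\mid s,x)$, measurable in $x$, of moving from $s$ to $s'$ on observing $x$. Thus randomization is allowed and a clock is not. Independent observations with law $P$ make the states a Markov chain with matrix
$$Q_P(s,s')=\int\kappa(s'\mid s,x)\,P(dx).$$
Let $\pi_P(k)$ be the limiting time average of the probability that the state is in $S_k$.

DEFINITION. Let the hypotheses $H_1,\dots,H_K$ be sets of laws. The *probability of error* of an FA is
$$\sup\{1-\pi_P(k):P\in H_k,\ 1\le k\le K\}.$$
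The FA is *sequential, with expected sample size at most* $T\ge1$, if each $S_k$ contains a designated absorbing *terminal state* and, under every law in the hypotheses, the mean time to enter a terminal state is at most $T$.

Yakowitz proved that $M$ simple hypotheses can be distinguished with arbitrarily small error by $M$ states, provided each pair has a likelihood ratio unbounded in at least one direction. His automata then select an action by first identifying the law. But there are usually far fewer actions than laws. We ask how much memory is needed when only the action is wanted, and the laws that call for the same action need have nothing else in common.

The answer is $K+\sqrt M$, up to a factor $M^{o(1)}$, when the number of letters and the reciprocal of the separation are $M^{o(1)}$. The upper bound holds for every grouping (Theorem 1). The lower bound holds for almost every grouping of every such family (Theorem 2). So a decision can be reached with half the bits needed to name the law. Moreover, a choice among $\sqrt M$ hypotheses costs essentially no more memory than a choice between two.

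Section 4 finds the price in observations. In the same regime, for almost every grouping and for memories between $\sqrt{KM}\,M^{o(1)}$ and $M$, the product of the number of states and the least expected sample size is $M^{1+o(1)}$. Section 5 treats a fixed exponential family, where the separation is no longer a negligible factor. There, with polynomially many observations, the square root law governs the hardest two-hypothesis problem from dimension four upward.

Let us review the earlier work. Hellman and Cover found the optimal error for two simple hypotheses. Leighton and Rivest [12] showed that estimating a coin's bias to accuracy $\eta$ takes order $\eta^{-2}$ states, and Berg, Ordentlich and Shayevitz [5] attained this order without randomization. Managoli and Prabhakaran [13] study two convex hypotheses with an adversary. The general learning procedures of [1] and [17] measure memory in bits, up to constant or larger factors, and at that precision $M$ and $\sqrt M$ states are the same. The survey [6] describes the field and notes the lack of problems whose sample–memory curve is known.

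The closest precedent is in switching theory. A Boolean function of $r$ bits has a nondeterministic branching program with $O(2^{r/2})$ nodes, which reads half of the input, guesses the other half, and checks the guess. The construction goes back to Lupanov; see [3]. The counting method that shows it optimal is Shannon's [16]. With $K$ possible verdicts this construction costs $\sqrt{KM}$, because the verdict must be stored while the guess is checked. Our main step is to make one register do both jobs. We combine Bloom's filter [7] and the hashing of Carter and Wegman [8] with Behrend's progression-free sets [4], which are used as in the graphs of Ruzsa and Szemerédi [14].

As usual in this subject, we count states and do not charge for the fixed transition table. Throughout, $2\le K\le M$, $0<\varepsilon\le1/4$ and $0<\eta\le1$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute except in Section 5.

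**2. FA solvability of composite problems.** It is convenient to describe automata by flow charts. A *comparison* $(\varphi,\tau,\gamma)$ asks whether the mean $P\varphi$ of a $[0,1]$-valued statistic is above or below a threshold $\tau\in[-1,2]$. The number $\gamma\in(0,1]$ is its *margin*, and the comparison is *decisive* for $P$ if $|P\varphi-\tau|\ge\gamma$.

A *trial* is a finite acyclic flow chart whose boxes are comparisons and random choices, and which ends in a verdict $k$ or in failure. Its *depth* is the greatest number of boxes on a path. Its *weight* is the number of random boxes plus the sum of $1/\gamma$ over its comparisons. Carrying a register with $N$ values through part of a chart requires $N$ copies of that part. Deterministic operations on the register are built into the arrows and cost nothing.

A trial is *sound with yield* $p$ if the following holds for each $k$ and each $P\in H_k$. When the decisive comparisons are answered correctly, however the others are answered, no verdict other than $k$ can occur, and verdict $k$ has probability at least $p$.

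LEMMA 1. *Suppose a trial is sound with yield $p$, and has weight $\omega$, depth $D$ and least margin $\gamma_0$. Put $\lambda=\log(2D/(\varepsilon p))$. Then there is a sequential FA with error at most $\varepsilon$, at most $K+3\omega\lambda$ states, and expected sample size at most $8D\lambda^2/(p\gamma_0^2)$.*

PROOF. Make each random box a state. Replace each comparison by a walk that starts at $0$, moves up with probability $\frac12+\frac14(\varphi(X)-\tau)$ and down otherwise, and stops at $\pm L$, where $L=\lceil\lambda/\gamma\rceil$. This takes $2L-1\le3\lambda/\gamma$ states. By the gambler's ruin formulas, the mean duration is at most $L^2$, and a decisive comparison is answered wrongly with probability at most $e^{-\gamma L}\le e^{-\lambda}$.

A run of the trial therefore contains such a wrong answer with probability at most $De^{-\lambda}=\varepsilon p/2$. It gives a wrong verdict with probability at most $\varepsilon p/2$, and the right one with probability at least $p/2$. Restart after each failure. The runs are independent, so the error is at most $\varepsilon$. Wald's identity gives the bound on the sample size. ∎

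The definition in [19] asks for a unique invariant distribution. To meet it, return from each terminal state to the start with a small probability $\rho$. No states are added, and by the renewal theorem the error is at most $\varepsilon+\rho T$.

ASSUMPTION 1. There are $[0,1]$-valued statistics $\varphi_1,\dots,\varphi_q$ such that
$$\max_i|P\varphi_i-P'\varphi_i|\ge\eta$$
whenever $P$ and $P'$ belong to different hypotheses.

The sample space is arbitrary here. On an alphabet of $q$ letters one may take the indicators of the letters.

For each *shift* $\sigma\in\{0,\dots,q\}$, define the *word* $w=(w_1,\dots,w_q)$ of $P$ by
$$w_i=\left\lfloor \frac{P\varphi_i}{\eta}+\frac{\sigma}{q+1}\right\rfloor .\tag{1}$$
So $w_i$ names the half-open cell of length $\eta$ that contains $P\varphi_i$. Laws in different hypotheses have different words.

Put $\gamma=\eta/(4(q+1))$. Call $\sigma$ *safe* for $P$ if every $P\varphi_i$ is at distance at least $2\gamma$ from the endpoints of the cells. The endpoints for all the shifts together form a lattice of spacing $4\gamma$. Each coordinate therefore spoils at most one shift, and some shift is safe.

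The *reader* for $w_i$ examines in turn the cells $[a,b)$ that meet $[0,1]$. It compares $P\varphi_i$ with $a+\gamma$ and with $b-\gamma$, using margin $\gamma$. It returns the first cell for which the answers are "above" and "below," and fails if there is none. If decisive comparisons are answered correctly, the reader never returns a wrong cell, and it does not fail when $\sigma$ is safe. Its weight is $O(q\eta^{-2})$ and its depth is $O(1/\eta)$.

An *additive hash* modulo $N$ is a function $h(w)=\sum_i h^{(i)}(w_i)\bmod N$. It can be added to or subtracted from a register in $\mathbb Z_N$, one coordinate at a time, with $qN$ readers. If all the values $h^{(i)}(u)$ are independent and uniform, two distinct words have the same hash with probability $1/N$.

We use Behrend's theorem [4] in the following form. *For each $m\ge2$ there is a set $V$ of $m$ positive integers, none exceeding $m\exp(C\sqrt{\log m})$, in which $v+v'=2v''$ implies $v=v'=v''$.* For any integer $N>2\max V$, the same implication holds modulo $N$. Note that $m/N<1/2$.

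Let $W$ be a finite set of words, partitioned into *fibres*. In this section there will be only one fibre. Let $g:W\to V$ be a labeling in which each label is borne by at most $m$ words of each fibre. Given hashes $h_1,\dots,h_R$ modulo $N$, the *sieve* acts on a word $w\in W$ as follows. It draws $v$ uniformly from $V$, and then performs these steps for $r=1,\dots,R$.

(i) Replace the register's content $v$ by $x=v+h_r(w)$.

(ii) Draw $v'$ uniformly from $V$. If some $w'$ in the fibre of $w$ has $g(w')=v'$ and $h_r(w')+v'=x$, replace $x$ by $x+v'$. Otherwise fail.

(iii) Subtract $h_r(w)$. If the result is $2v''$ for some $v''\in V$, replace it by $v''$. Otherwise fail.

Only one element of $\mathbb Z_N$ is ever stored. In particular, neither $v$ nor $v'$ is remembered.

LEMMA 2. *If $|W|\,m\,(m/N)^R<1$, the hashes can be chosen so that for every $w\in W$ the sieve either fails or ends with $g(w)$. It ends with $g(w)$ with probability at least $m^{-R-1}$.*

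PROOF. The result of the subtraction in (iii) is $v+v'$. If the round does not fail, then $v+v'=2v''$, whence $v=v'=v''$. So the register is restored to $v$. Furthermore, the word $w'$ in (ii) satisfies
$$g(w')=v,\qquad h_r(w')=h_r(w).\tag{2}$$

Fix $w$ and $v\ne g(w)$, and choose the hashes independently at random. For each $r$, the probability that some $w'$ in the fibre of $w$ satisfies (2) is at most $m/N$. The probability that this happens for every $r$ is at most $(m/N)^R$. By a union bound over $(w,v)$, there are hashes for which no wrong label survives on any word.

Finally, if every draw equals $g(w)$, then $w'=w$ serves in (ii) and every round succeeds. ∎

THEOREM 1. *Let $K$ hypotheses contain $M$ laws in all and satisfy Assumption 1. Then there is a sequential FA with error at most $\varepsilon$ and at most*
$$C\,(K+\sqrt M)\,e^{C\sqrt{\log M}}\;q^3\eta^{-2}\log\frac q{\eta\varepsilon}\tag{3}$$
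*states.*

PROOF. Fix a shift, and let $W$ be the set of words of the $M$ laws. Divide the words of each hypothesis into as few groups as possible of size at most $\lceil\sqrt M\rceil$. There are at most $m=K+\lceil\sqrt M\rceil$ groups in all. Give them distinct labels in $V$, so that the label of a word determines its hypothesis. Lemma 2 applies with
$$N=2\max V+1,\qquad R=\lceil\log_2(Mm)\rceil .$$

The trial chooses a shift uniformly, runs the sieve for that shift, and announces the hypothesis of the surviving label. Failure of a reader is failure of the trial. The trial is sound with yield $m^{-R-1}/(q+1)$.

Since there is one fibre, step (ii) is a single random box for each value of $x$. Hence
$$\omega=O(q^3\eta^{-2}RN),\qquad D=O(qR/\eta),\qquad \lambda=O\Big(\log^2M+\log\frac q{\eta\varepsilon}\Big).$$
Lemma 1 gives (3). ∎

The expected sample size of this FA is quasi-polynomial in $M$. It can be made polynomial at the price of a small power of $M$ in memory. For $0<a\le1$, multiply $N$ by $\lceil M^a\rceil$. Then at most $\lceil2/a\rceil$ rounds are needed. The bound (3) is multiplied by $M^a$, and the expected sample size is at most $M^{C/a}(q/\eta)^C\log^2(1/\varepsilon)$.

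On a finite alphabet, Yakowitz's condition of unbounded likelihood ratios says exactly that the supports differ. In that case the memory need not grow as the error decreases.

PROPOSITION 1. *Let $K$ hypotheses contain $M$ laws on $q$ letters, and suppose that laws in different hypotheses have different supports. Then FA's with at most $Cq(K+\sqrt M)e^{C\sqrt{\log M}}$ states attain arbitrarily small error.*

PROOF. Let the word of a law be the indicator of its support. Read $w_i$ with a single state. This state answers $1$ when letter $i$ appears. On any other letter it answers $0$ with probability $\rho$, and otherwise waits. Run the sieve as in Theorem 1, without shifts, and restart on failure. This takes $O(qRN)$ states. As $\rho\to0$, the probability of a misreading in a run tends to zero, while the success probability in Lemma 2 stays fixed. ∎

**3. Lower bounds and the need for randomization.** Fix any list $P_1,\dots,P_M$ of laws on $q$ letters. A *grouping* is one of the $K^M$ maps $f:\{1,\dots,M\}\to\{1,\dots,K\}$. It places $P_j$ in $H_{f(j)}$.

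We use Warren's theorem [18]. *Given $m\ge b$ real polynomials of degree at most $D$ in $b$ variables, their signs take at most $(4eDm/b)^b$ distinct values in $\{-1,1\}^m$.*

THEOREM 2. *For all but a fraction $K^{-M/2}$ of the groupings, every FA with error less than $1/2$ has more than*
$$\Big(\frac{M\log K}{14\,q\log M}\Big)^{1/2}\tag{4}$$
*states. No restriction is placed on the sample size.*

PROOF. Let $n$ be the integer part of (4), which we may assume positive. By adding unused states, it suffices to consider FA's with states $1,\dots,n$ and initial state $1$. Fix the partition $S_1,\dots,S_K$.

Introduce $b=qn^2$ variables $y(s,x,s')$, and let $Q_j(y)$ be the matrix with entries $\sum_xP_j(x)y(s,x,s')$. Define
$$F_{jk}(y)=e_1^{\mathsf T}\operatorname{adj}\big(I-Q_j(y)\big)\,(1_{S_k}-1_{S_k^c}).$$
These are $MK\ge b$ polynomials of degree at most $n$.

Suppose that the kernel $\kappa$ has error less than $1/2$ for $f$. Put $y=\beta\kappa$ with $0<\beta<1$. The determinant of $I-\beta Q_{P_j}$ is positive, since it equals $1$ at $\beta=0$ and does not vanish for $\beta<1$. So $F_{jk}(y)$ has the sign of
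$$(1-\beta)\sum_{t\ge0}\beta^t\,e_1^{\mathsf T}Q_{P_j}^{\,t}(1_{S_k}-1_{S_k^c}).$$
This tends to $2\pi_{P_j}(k)-1$ as $\beta\uparrow1$. For $\beta$ near $1$, therefore, $F_{jk}(y)$ is positive when $k=f(j)$ and negative otherwise. The signs determine $f$.

By Warren's theorem, summed over the partitions, the number of such groupings is at most
$$K^n(4eM^2)^b\le M^{7b}\le K^{M/2}.\qquad∎$$

COROLLARY. *Fix $\varepsilon$ and let $M\to\infty$. Suppose that any two of the $M$ laws differ by at least $\eta$ on some letter, and that $q/\eta=M^{o(1)}$. Then every grouping can be tested with error at most $\varepsilon$ by $(K+\sqrt M)M^{o(1)}$ states. All but a vanishing fraction of the groupings require $(K+\sqrt M)M^{-o(1)}$ states.*

PROOF. An FA with error less than $1$ needs a state for each nonempty hypothesis. The fraction of groupings with at most $K/8$ nonempty hypotheses is at most $2^K8^{-M}\le4^{-M}$. Combine this with Theorems 1 and 2. ∎

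For example, the corollary applies to the family of all laws on $q$ letters whose probabilities are multiples of $1/q$. Here $M=\binom{2q-1}{q}$ and $\eta=1/q$.

Randomization cannot be dispensed with. For $n\le M$ there are at most $n^{qn}K^n\le M^{2qn}$ deterministic FA's with $n$ states and a given initial state. So all but a fraction $K^{-M/2}$ of the groupings require more than $M\log K/(4q\log M)$ deterministic states for error below $1/2$. In the regime of the corollary, a deterministic machine thus needs essentially one state for each law.

**4. Memory and sample size in sequential analysis.** We now determine how many observations must be spent to save memory.

THEOREM 3. (a) *Under the conditions of Theorem 1, put $\Gamma=C\big(q\eta^{-1}\log(M/\varepsilon)\big)^C$. For every $A$ with $\sqrt{KM}\le A\le M$ there is a sequential FA with error at most $\varepsilon$, at most $\Gamma A$ states, and expected sample size at most $\Gamma M/A$.*

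(b) *Fix any $M$ laws on $q$ letters. For all but a fraction $K^{-M/2}$ of the groupings, every sequential FA with $n$ states, error at most $1/4$ and expected sample size at most $T$ satisfies*
$$nT\ge\frac{c\,M\log K}{q\log^2(qM)}.\tag{5}$$

PROOF. (a) Put $B=\lceil2M/A\rceil$ and $R=\lceil\log_2M\rceil$. For a fixed shift, take independent random additive hashes $a_r$ modulo $\lceil A\rceil$ and $b_r$ modulo $B$, for $1\le r\le R$. A given word of $W$ shares its pair $(a_r(w),b_r(w))$ with another word of $W$ with probability less than $1/2$. Hence the hashes can be fixed so that every word has an unshared pair for some $r$.

The trial chooses the shift and $r$ uniformly, computes $a=a_r(w)$, and guesses $b\in\mathbb Z_B$ uniformly. It fails unless exactly one word of $W$ has the pair $(a,b)$. If that word belongs to hypothesis $k$, the trial forgets $a$ and keeps $(k,b)$. It then subtracts $b_r(w)$ from $b$. It announces $k$ if the result is zero, and fails otherwise.

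This trial is sound with yield $1/((q+1)RB)$. Its depth is $O(q/\eta)$ and its weight is $O(q^3\eta^{-2}R(A+KB))$. Since $KB\le3A$, Lemma 1 gives the result.

(b) We show that a fast FA can be replaced by one with a short transition table. The use of a variance term to absorb the sampling error is in the spirit of [2]. At the cost of a factor two, assume that $T$ is an integer.

Before each step from a nonterminal state, kill the chain with probability $1/(100T)$. Let $Y_j(s)$ be the probability under $P_j$ that the killed chain, started at $s$, reaches the correct terminal state. Set $Y_j=0$ after killing. From the initial state the chain is killed with probability at most $0.01$, so $Y_j\ge0.74$ there.

Put $\zeta=10^{-4}/T$ and $m=\lceil9\zeta^{-1}\log(2nqM)\rceil$. For each nonterminal $s$ and each letter $x$, draw a list of $m$ independent successors from $\kappa(\cdot\mid s,x)$. The *thinned* chain moves to a uniformly chosen entry of the appropriate list, and is killed at the same rate as before.

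Fix $s,x,j$. Write $y=Y_j(s)$, let $Y=Y_j(s')$ with $s'\sim\kappa(\cdot\mid s,x)$, and put $\Delta=E(Y-y)^2$. Then
$$EY^2=y^2+2y(EY-y)+\Delta,\qquad \operatorname{Var}(Y^2)\le E(Y^2-y^2)^2\le4\Delta .$$
By Bernstein's inequality, the list average $\widehat E\,Y^2$ falls below $EY^2-(\Delta+\zeta)$ with probability at most
$$\exp\Big(-\frac{m(\Delta+\zeta)^2}{8\Delta+\frac23(\Delta+\zeta)}\Big)\le e^{-m\zeta/9}\le\frac1{2nqM}.$$
So there are lists for which, for all $s,x,j$,
$$\widehat E\,Y^2\ge y^2+2y(EY-y)-\zeta.\tag{6}$$

Inequality (6) also holds for a killing step, in which $Y=0$. Average it over the killing and over $x\sim P_j$. The middle term vanishes, because $Y_j$ is harmonic for the original killed chain. Thus each step of the thinned chain lowers the expectation of $Y_j^2$ by at most $\zeta$.

The thinned chain stops after at most $100T$ steps on average. When it stops, $Y_j^2$ is the indicator of a correct verdict. The probability of a correct verdict is therefore at least
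$$0.74^2-0.01>1/2 .$$
Consequently the thinned chain determines the grouping.

Number the states so that the terminal ones are $1,\dots,K$. For given $n\le M$ and $T$, the number of choices of the initial state and the lists is at most
$$n^{1+nqm}\le\exp\big(CnTq\log^2(qM)\big).$$
Let $Z$ be the right side of (5), which is at most $M$ if $c$ is small. There are at most $Z^2$ integer pairs $(n,T)$ with $nT\le Z$. Together they account for at most $\exp(CZq\log^2(qM))$ groupings, and this is at most $K^{M/2}$ if $c$ is small. ∎

In the regime of the corollary, take $K=2$ and allow $M^\alpha$ states, with $\alpha$ fixed. For almost every grouping, no test with error at most $\varepsilon$ exists if $\alpha<1/2$. If $1/2<\alpha\le1$, the least expected sample size is $M^{1-\alpha+o(1)}$.

**5. Families of the Koopman type.** Let
$$dP_\xi=\exp\big(\xi\cdot U(x)-\psi(\xi)\big)\,d\mu,\qquad \xi\in\Xi\subset\mathbb R^d,$$
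be a minimal exponential family. Here $\Xi$ is a closed cube of positive side, with edges parallel to the axes, in the interior of the natural parameter space. The multinomial, normal, Poisson and gamma families are examples. Hypotheses are now arbitrary nonempty subsets of $\Xi$ at mutual distances at least $\eta$. Constants may depend on the family and on $\Xi$, and $\eta$ is assumed sufficiently small.

THEOREM 4. (a) *Any two such hypotheses can be tested with error at most $\varepsilon$ by a sequential FA with at most*
$$\eta^{-\max(2,d/2)}\log^C\frac1{\eta\varepsilon}$$
*states and expected sample size at most $\eta^{-C}\log^2(1/\varepsilon)$.*

(b) *Any $K$ such hypotheses can be tested with error at most $\varepsilon$ by a sequential FA with at most*
$$(\eta^{-d/2}+K\eta^{-2})\,e^{C\sqrt{\log K}}\log^C\frac1{\eta\varepsilon}$$
*states and expected sample size at most $\exp(C\log^2(1/\eta))\log^2(1/\varepsilon)$.*

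(c) *For every $T\ge2$ there are two such hypotheses for which every sequential FA with error at most $1/4$ and expected sample size at most $T$ has at least*
$$\eta^{-\max(2,d/2)}\big/\log^C(T/\eta)$$
*states.*

PROOF OF (a). Uniformly on $\Xi$, the statistic $U$ has exponential tails and its covariance matrix is bounded below. In particular
$$|E_\xi U-E_{\xi'}U|\ge c|\xi-\xi'|.$$
Clip the coordinates of $U$ at $\pm C\log(1/\eta)$ and rescale them to $[0,1/2]$. If $d<4$, append statistics equal to zero. We obtain $q=\max(d,4)$ statistics satisfying Assumption 1 with separation $2^{-\ell}$, where $\ell$ is even and $2^\ell\le C\eta^{-1}\log(1/\eta)$.

Use the words (1) with cell length $2^{-\ell-1}$. Then $w_i$ consists of the first $\ell+1$ binary digits of
$$y_i=P\varphi_i+2^{-\ell-1}\sigma/(q+1)\in[0,1).$$
The first $\ell$ digits of the $y_i$ determine the hypothesis. The $k$th digit of $y_i$ is said to occupy *position* $(i,k)$, of *level* $k$.

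The reader of Section 2 has weight $O(4^\ell)$, which is too much to pay for each value of a large register. However, digit $k$ is cheaper once digit $k+1$ is known. (Finding digits from the least significant upward is familiar from phase estimation [11].) Given digit $k+1$, the number $y_i$ lies in one of $2^k$ known intervals, separated by gaps of length $2^{-k-1}$. Comparisons with the midpoints of the gaps, using margin $2^{-k-2}$, are all decisive and determine digit $k$. Their total weight is at most $4^{k+1}$.

Call a set $I$ of positions of levels at most $\ell$ *admissible* if it has two properties. First, the levels it contains in each coordinate form an interval. Second, if it contains a position of level $k$, it contains at least two positions of each of the levels $1,\dots,k-1$. The digits immediately following its intervals are its *anchors*. Suppose the anchors are known.

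To *load* the digits in $I$, read and store them in order of decreasing level. While a digit of level $k$ is being read, the register has at most $2^{|I|-2(k-1)}$ values. The weight is thus at most $16\cdot2^{|I|}$ for each position.

To *check* a guessed string on $I$, proceed in order of increasing level. Read each digit with the aid of the guessed value of the next digit, or of the anchor. Fail if the result disagrees with the guess, and otherwise forget this digit. The same weight bound holds. The true string passes. A false string fails, because a false digit of greatest level is read with the aid of a correct digit.

Now let $I,J$ be disjoint admissible sets. Suppose that a register with at most $N$ values is to undergo a random transition whose law depends on the strings $a,b$ of true digits on $I,J$. Load $a$, guess $b$ uniformly, make the transition, forget $a$, and check $b$. We call this a *lookup*. With probability $2^{-|J|}$ it makes the desired transition, and otherwise it fails. Its weight is
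$$O\big(\ell N(2^{|I|}+2^{|J|})\big).\tag{7}$$
The anchors are at most $2q$ bits. They are obtained at the start of the trial by the readers of Section 2, and carrying them costs a constant factor.

Let $I_0$ contain all positions of levels $1,\dots,\ell$ in coordinates 1 and 2, and let $J_0$ contain those in coordinates 3 and 4. List the positions of these levels in the other coordinates lexicographically. Add the first half of the list to $I_0$ and the second half to $J_0$. Both sets are admissible and have $q\ell/2$ elements, and together their digits determine the hypothesis.

The trial chooses a shift, reads the anchors, and obtains its verdict by one lookup. It is sound with yield $2^{-q\ell/2}/(q+1)$. Its weight is $O(\ell2^{q\ell/2})$ and its depth is $O(\ell2^\ell)$. Lemma 1 gives (a).

PROOF OF (b). Delete positions of greatest level from $I_0$ and $J_0$, one at a time, until each has
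$$s=\max\big(0,\ q\ell/2-\lceil\log_2K\rceil\big)$$
elements. The resulting sets $I,J$ are admissible.

For a fixed shift, let $W$ be the set of words of the laws in the hypotheses. Let a fibre consist of the words with given digits on $I\cup J$. Each fibre has at most $2^{q+2}K^2$ words. It can therefore be divided into at most $m=2^{q+3}K$ groups, each of at most $K$ words and each within one hypothesis. Give the groups of each fibre distinct labels in $V$. Since $K\le|W|\le2^{q(\ell+1)}$, Lemma 2 applies with
$$N\le CKe^{C\sqrt{\log K}},\qquad R=O(\ell).$$

After choosing a shift and reading the anchors, run the sieve. Perform steps (i) and (iii) with the readers of Section 2, and step (ii) by a lookup. A final lookup translates the surviving label, within its fibre, into the verdict. The trial is sound with yield
$$(m2^s)^{-R-1}/(q+1)\ge e^{-C\ell^2}.$$
By (7), its weight is $O\big(RN(\ell2^s+4^\ell)\big)$, and its depth is $O(\ell^22^\ell)$. Since $K2^s\le K+2^{q\ell/2}$, Lemma 1 gives (b).

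PROOF OF (c). Consider an $n$-state FA with the stated error and sample size. Modify it so that, at each step from a nonterminal state, it enters the first terminal state with probability $1/(100T)$. This adds at most $0.01$ to the error, and makes the mean duration at most $100T$ under every law. By coupling, a change of at most $\delta=10^{-4}/T$ in the total variation of the law then adds at most another $0.01$. After both changes the error is below $1/3$.

Let $P'_\xi$ be $P_\xi$ conditioned on $\|U\|_\infty\le\Lambda$, where $\Lambda=C\log T$ is so large that $P'_\xi$ is within $\delta/2$ of $P_\xi$. We prove two bounds, each for its own pair of hypotheses.

*The bound $\eta^{-2}$.* This follows the method of Leighton and Rivest [12]. Parametrize an edge of $\Xi$ as $\xi(u)=\xi(0)+ue_1$, $0\le u\le u_0$. Assign points spaced $\eta$ apart on this edge alternately to the two hypotheses. Let $G(u)$ be the probability of verdict 1 under $P'_{\xi(u)}$. It changes by at least $1/3$ between consecutive points, so $\int|G'|\ge c/\eta$.

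A *forest* assigns a successor to each nonterminal state without forming a cycle. Its weight is the product of the corresponding transition probabilities. By [9, Chapter 6, Lemma 3.3], $G(u)$ is the total weight of the forests that lead from the initial state to terminal state 1, divided by the total weight of all forests.

Every forest has the same number of factors, so the normalizing constants of $P'_{\xi(u)}$ cancel. Hence
$$G(u)=\int e^{uz}\chi(z)\,\nu(dz)\Big/\int e^{uz}\,\nu(dz)$$
for a finite measure $\nu$ on $[-n\Lambda,n\Lambda]$ and a function $0\le\chi\le1$. Under the probability measure proportional to $e^{uz}\nu(dz)$,
$$G'(u)^2=\operatorname{Cov}_u(\chi,z)^2\le\operatorname{Var}_uz=\frac d{du}E_uz .$$
By the Schwarz inequality, $\int|G'|\le(2u_0n\Lambda)^{1/2}$. Therefore $n\ge c\eta^{-2}/\Lambda$.

*The bound $\eta^{-d/2}$.* We approximate the family by mixtures of a few fixed laws. Choose a constant $b>0$ with $b\|\xi\|_1\le1/2$ on $\Xi$. Cover $[-\Lambda,\Lambda]^d$ by $O(\Lambda^d)$ disjoint half-open cubes of side $b$. On the cube with lowest corner $U_0$, put $z=(U-U_0)/b\in[0,1]^d$.

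There the density of $P'_\xi$ is proportional to $e^{b\xi\cdot z}$. Its Taylor polynomial of degree $r$ has relative error at most $C2^{-r}$. Write this polynomial as $1+\sum a_\alpha z^\alpha$, summed over $0<|\alpha|\le r$. Then $\sum|a_\alpha|\le e^{1/2}-1<1$, and the polynomial equals
$$\Big(1-\sum|a_\alpha|\Big)+\sum|a_\alpha|\big(1+\operatorname{sign}(a_\alpha)z^\alpha\big).$$
This is a nonnegative combination of the nonnegative functions $1$ and $1\pm z^\alpha$, which do not depend on $\xi$.

Take $r=\lceil C\log T\rceil$ and normalize. Each $P_\xi$ is then within $\delta$ of a mixture $\sum_xp_\xi(x)\nu_x$ of $q'\le C(\log T)^{2d}$ fixed laws $\nu_x$. An FA for these mixtures gives an FA, with the same states and the same error, for the laws $p_\xi$ on $q'$ letters. On receiving $x$, it draws an observation from $\nu_x$ by randomization.

Choose $M\ge c\eta^{-d}$ points of $\Xi$ on a grid of spacing $\eta$. Apply Theorem 2 to their laws $p_\xi$, with $K=2$. It supplies a grouping, depending only on $\eta$ and $T$, for which
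$$n\ge \frac{c\,\eta^{-d/2}}{(\log T)^d\sqrt{\log(1/\eta)}} .$$
The first pair of hypotheses proves (c) for $d\le4$, and the second proves it for $d\ge4$. ∎

For $d\ge4$, the hardest two-hypothesis test thus needs about the square root of the number $\eta^{-d}$ of distinguishable parameter values. For $d\ge5$, with quasi-polynomial sample sizes, as many as $\eta^{-(d-4)/2}$ arbitrary hypotheses cost no more than the hardest two, up to a factor $\eta^{-o(1)}$.

Several questions are left open. We do not know whether the factor $e^{C\sqrt{\log M}}$ in Theorem 1 can be replaced by a power of $\log M$. We have not determined the least sample size for memories between $K+\sqrt M$ and $\sqrt{KM}$, nor the memory needed in Theorem 4(b) when $K$ exceeds the range just mentioned. Finally, the square root lower bounds come from counting, and they do not exhibit a particular hard grouping.
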